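# The Stationary Expected Social Welfare of Logit Dynamics with Two Noise Levels is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auletta, Ferraioli, Pasquale and Persiano proposed the stationary distribution of the logit dynamics as a solution concept, and its expected social welfare as a measure of performance. They also asked what happens when the players do not all have the same noise. We study the complexity of this measure for pure coordination games on weighted graphs, where every player has two strategies and wants to agree with her neighbors.

If all players have the same inverse noise, classical results on the Ising model give a fully polynomial randomized approximation scheme. We prove that, for any two fixed distinct positive values of the inverse noise, however close, it is PSPACE-hard to approximate the stationary expected social welfare within some constant factor. The hard instances have bounded degree and bounded integer weights. The factor and the weight bound depend on the two values. For rational values, polynomial space also suffices.

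As a consequence, hardness holds for the original logit dynamics, at every fixed positive inverse noise, if some players have their utilities multiplied by a fixed constant larger than one.

## 1 Introduction

A solution concept is a prediction about a system of selfish agents, and a prediction is useful only if it can be worked out. Nash equilibria can be hard to compute [8], and so can the sink equilibria of the best-response dynamics [11]. Partly for this reason, Auletta, Ferraioli, Pasquale and Persiano [2] proposed to describe a game by the stationary distribution of Blume's *logit dynamics* [6], which always exists and is unique. They evaluate the game by its *stationary expected social welfare*.

Their examples show that the dynamics may need exponential time to converge. Slow convergence, however, rules out only one way of computing the prediction. In pure coordination games on graphs with uniform noise, the dynamics can be exponentially slow, and yet the stationary distribution can be sampled in polynomial time [13, 20]. This leaves the question of how hard the solution concept itself can be.

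We answer this question in a model suggested in the conclusions of [2], where the noise varies from player to player. Two noise levels suffice to make pure coordination games PSPACE-hard.

**Related Works and Our Results.**

*Logit dynamics.* Bounds on the mixing time for potential games, games with dominant strategies and graphical coordination games appear in [4]. The transient phase is studied in [3]. Kleer [15] gives sampling algorithms for the stationary distribution of some congestion games.

*Gibbs distributions.* For an exact potential game with uniform noise, the stationary distribution is a Gibbs distribution. Such distributions can be NP-hard to sample [22], and deciding whether two spins tend to agree can be complete for Promise-PostBPP [25]. But whenever the Gibbs weights are computable in polynomial time, an NP oracle suffices for approximate sampling [14]. So our kind of hardness cannot occur there unless the polynomial hierarchy collapses.

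*Systems out of equilibrium.* Physicists know our model as a two-temperature kinetic Ising model (see, e.g., [19]). Schulman and Sinclair [21] study mixing and the computation of the steady state for another system with several heat baths, the symmetric exclusion process.

*Hardness of long-term behavior.* PSPACE-hardness is known for sink equilibria [11], for testing the convergence of Markov chains specified by circuits [5], and for noiseless majority networks with a prescribed update schedule [12]. Space bounds for the invariant measures of general noisy maps are given in [7]. These results rely on an update rule or a schedule that can carry out a long deterministic computation. In our games the schedule is uniformly random, and every sequence of strict improvements stops after $O(n)$ moves. The computation has to be driven by the players' mistakes.

*Our work.* Fix two inverse noises $0<\beta<\beta'$.

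- For pure coordination games whose weighted degree is at most a suitable constant, the stationary expected social welfare is PSPACE-hard to approximate within a factor $1+\varepsilon_0$ (Theorem 3). Both constants depend only on $\beta$ and $\beta'$. For rational $\beta,\beta'$ the corresponding gap problem is PSPACE-complete (Theorem 4).
- The same hardness holds for the dynamics of [2], with one inverse noise for everybody, if the utilities of some players are rescaled by a constant (Corollary 5).
- Unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, these stationary distributions have no efficiently computable Gibbs-type formula, even an approximate one (Corollary 6).

The noise does not tend to zero in these results: at every update, each strategy is chosen with at least a constant probability. We know of no earlier PSPACE-hardness result for the stationary distribution of the logit dynamics.

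The proof has three parts.

1. We evaluate a quantified Boolean formula with a monotone circuit fed by fair coins. Each quantifier is handled on its own time scale.
2. We build the gates. A pair of tightly bound players with different noise transmits influence essentially in one direction, even though all edges are symmetric.
3. We build the coins. They are fair because the game is symmetric, and we show that reading them has almost no effect on them.

Several ingredients are classical. Computing with redundant bundles and restoring them through expanders goes back to von Neumann [17] and Pippenger [18]. Our latch is Muller's C-element, evaluated in Kleene's three-valued logic. The idea that local heating changes the relative stability of states is due to Landauer [16]. Lemma 11 is a radius–coradius argument in the style of Ellison [10], and Lemma 12 uses a weighted form of Dobrushin's comparison method [9].

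**Organization of the paper.** Section 2 collects our tools. Section 3 defines the model and states the results. Sections 4, 5 and 6 treat the circuit, the gates and the coins. Section 7 completes the reduction, and Section 8 lists open problems.

*Notation.* We write $\sigma(t)=1/(1+e^{-t})$, so that $e^{-t}/2\le\sigma(-t)\le e^{-t}$ for $t\ge0$. We write $\operatorname{med}$ for the median and $\mathbf 1[\cdot]$ for the indicator of an event.

## 2 Summary of tools

**Martingales.** Let $X$ be a finite continuous-time Markov chain with generator $\mathcal L$. For every function $f$, the process
$$Z_t=f(X(t))-f(X(0))-\int_0^t\mathcal Lf(X(u))\,du$$
is a martingale. Suppose that $f(X(t))$ jumps at rate at most $3m$, by at most $1/m$ each time. Then Bernstein's inequality for martingales with bounded jumps [24] gives
$$\mathbf P\Big(\sup_{u\le t}|Z_u|\ge\alpha\Big)\le2\exp\Big(-\frac{\alpha^2m}{6t+\alpha}\Big).\tag{1}$$

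**Expanders.** Throughout the paper $\lambda=1/1000$.

**Theorem 1 (Expanders, see [1]).** *There is an odd constant $d$ such that, for every sufficiently large even $m$, one can construct in polynomial time a $d$-regular graph $\Gamma_m$ on $m$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda d$.*

We use two standard consequences. For every vertex set $S$ and every $\alpha>0$:

- **(E1)** At most $\lambda^2|S|/\alpha^2$ vertices have at least $(|S|/m+\alpha)d$ neighbors in $S$.
- **(E2)** At least $(1-\lambda)d|S|(1-|S|/m)$ edges leave $S$.

**Quantified formulas.** It is PSPACE-complete to decide whether a formula $\psi=Q_\nu x_\nu\cdots Q_1x_1\,\phi$, with $Q_i\in\{\exists,\forall\}$, is true [23]. We assume that $\phi$ is built from literals using only $\wedge$ and $\vee$. We identify true with $1$ and false with $-1$.

## 3 The model and the problem

A *pure coordination game* is given by a graph on the players $[n]$, with positive integer edge weights $\omega_{ij}=\omega_{ji}$. Every player has strategies $\{-1,1\}$, and her utility is
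$$u_i(\mathbf x)=\sum_{j\sim i}\omega_{ij}\mathbf 1[x_i=x_j].$$
The *weighted degree* of the game is $\max_i\sum_{j\sim i}\omega_{ij}$. The social welfare is $W=\sum_iu_i$. Its maximum $\mathrm{OPT}$ is twice the total edge weight.

**Definition 2 (Logit dynamics with two noise levels).** *Every player $i$ has an inverse noise $\beta_i\in\{\beta,\beta'\}$. At each step a uniformly random player $i$ is selected. She chooses $s\in\{-1,1\}$ with probability proportional to $e^{\beta_iu_i(\mathbf x_{-i},s)}$, that is, with probability*
$$\sigma\Big(\beta_i\,s\sum_{j\sim i}\omega_{ij}x_j\Big).\tag{2}$$

The chain is irreducible and aperiodic. We denote its stationary distribution by $\pi$, and we want to approximate $\mathbf E_\pi[W]$. For $\beta<\beta'$, we call a player *hot* if $\beta_i=\beta$ and *cold* if $\beta_i=\beta'$.

**One noise level.** If $\beta=\beta'$, then $\pi$ is the ferromagnetic Ising distribution without external field. It can be approximately sampled in polynomial time [13, 20]. Its correlations are nonnegative, so $\mathbf E_\pi[W]\ge\mathrm{OPT}/2$. Averaging $W$ over samples therefore gives a fully polynomial randomized approximation scheme.

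**Two noise levels.** Our main result is the following.

**Theorem 3 (Hardness).** *Fix real numbers $0<\beta<\beta'$. There are constants $\Delta$ and $\varepsilon_0>0$ with the following property. From a quantified formula $\psi$ one can compute in polynomial time a pure coordination game of weighted degree at most $\Delta$, a partition of its players into hot and cold, and a rational number $\theta$, such that*
$$\mathbf E_\pi[W]>\theta+\varepsilon_0\mathrm{OPT}\ \text{ if $\psi$ is true},\qquad \mathbf E_\pi[W]<\theta-\varepsilon_0\mathrm{OPT}\ \text{ if $\psi$ is false}.$$
*In particular, approximating $\mathbf E_\pi[W]$ within a factor $1+\varepsilon_0$ is PSPACE-hard.*

Some dependence of $\Delta$ on the noise is to be expected, since path coupling gives rapid mixing when $\beta'\Delta<2$. The matching upper bound is routine.

**Theorem 4 (Upper bound).** *For fixed rational $\beta,\beta'$ and fixed $\Delta$, the value $\mathbf E_\pi[W]$ can be computed within $2^{-k}$ in space polynomial in $n$ and $k$.*

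*Proof.* Let $P$ be the transition matrix. Every entry of $P^n$ is at least $(\sigma(-\beta'\Delta)/n)^n$. Hence, for some $j$ polynomial in $n$ and $k$, every row of $P^{2^j}$ is within total variation distance $2^{-k-1}/(n\Delta)$ of $\pi$.

Compute the entries of $P^{2^j}$ by recursive squaring, keeping $b$ bits and recomputing entries when they are needed. The recursion has depth $j$. In the maximum row-sum norm, one squaring turns an error $e\le1$ into an error at most $3e+2^{n-b}$. So a polynomial $b$ suffices. ∎

The next two corollaries are proved in Section 7.

**Corollary 5 (Uniform noise).** *Fix $\beta>0$ and a rational $\rho>1$. Consider pure coordination games in which the utilities of some players are multiplied by $\rho$, under the logit dynamics with inverse noise $\beta$ for all players. There are constants $\Delta$ and $\varepsilon_0>0$ such that, for weighted degree at most $\Delta$, approximating the stationary expected social welfare within a factor $1+\varepsilon_0$ is PSPACE-hard.*

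**Corollary 6 (No Gibbs-type formula).** *Let $\beta,\beta',\Delta,\varepsilon_0$ be as in Theorem 3. Suppose that a polynomial-time algorithm, given an instance and a profile, returns a positive rational weight. Suppose also that the normalized weights are always within total variation distance $\varepsilon_0/2$ of $\pi$. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

### 3.1 Description of the coupling

From now on we work in continuous time, which does not change $\pi$. Every player has an independent Poisson clock of rate one, and every ring carries an independent uniform *mark* $U\in[0,1]$. When her clock rings, player $i$ chooses $1$ if and only if $U<\sigma(\beta_i\sum_j\omega_{ij}x_j)$. Sometimes we *freeze* a set of players at given strategies and ignore their clocks.

We couple copies of the dynamics by giving them the same clocks and marks. This coupling has two properties.

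*Monotonicity.* It preserves the coordinatewise order of profiles.

*Symmetry.* If we negate the initial and frozen strategies and replace every mark $U$ by $1-U$, then almost surely the whole trajectory is negated.

## 4 A monotone circuit for quantified formulas

In this section there are no players. We consider acyclic circuits that are evaluated once in every *round* $t\in\mathbb Z$. Wires carry values in $\{-1,0,1\}$, where $0$ stands for "unknown". The sources are the constants $\pm1$, external inputs, and coins. There are three kinds of gates, each with two inputs $a,b$:
$$a\wedge b=\operatorname{med}(a,b,-1),\qquad a\vee b=\operatorname{med}(a,b,1),\qquad z(t)=\operatorname{med}\big(a(t),b(t),z(t-1)\big).$$
The third kind is a *latch*. To *run* the circuit on a window of consecutive rounds, we set all latches to $0$ before the first round of the window.

A gate has value $s\ne0$ exactly when at least two of the three arguments of its median equal $s$. This gives the following property.

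*Refinement.* A nonzero value in a run is unchanged if we replace zero inputs by other values, or if we start the run earlier with arbitrary inputs in the added rounds.

We say that the coins are *$(R,\delta)$-fair* if they are independent stationary sequences and each of them satisfies two conditions:

- in each round it equals $1$ with probability at least $(1-\delta)/2$, and likewise $-1$;
- for every $t$, its values up to round $t$ are independent of its values from round $t+R$ on.

A monotone circuit cannot negate a variable, so we let the two literals of a variable fluctuate independently. For an existential quantifier, each literal is rarely true. The inconsistent assignment in which both are true is then much rarer than either consistent assignment, and a slower latch can tell these two frequencies apart.

**Theorem 7 (Circuit).** *Let $\psi$ have $\nu\ge1$ quantifiers, let $M$ be an integer larger than a suitable absolute constant, and put $\epsilon=2^{-M}$. In time polynomial in $|\psi|$ and $M$ one can construct a circuit, without external inputs, with the following property. Suppose that its coins are $(R,\delta)$-fair, with $R\le\epsilon^{-1/4}$ and $\delta\le1/(120\nu M)$. Then a run on $\epsilon^{-60\nu}$ rounds ends with the output equal to the truth value of $\psi$, with probability at least $1-\epsilon^{16}$.*

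*Proof.* **Pulses.** Let $k\le60\nu$. A *positive pulse* of order $k$ is the $\wedge$ of $kM$ new coins. It *fires* when it equals $1$ and is *silent* when it equals $-1$. A *negative pulse* of order $k$ is the $\vee$ of $kM$ new coins. It fires when it equals $-1$ and is silent when it equals $1$.

By the bound on $\delta$, in a given round a pulse fires with probability at least $\epsilon^k/2$, and fails to be silent with probability at most $2\epsilon^k$. Any set of $j$ rounds contains at least $j/R$ rounds at mutual distance at least $R$. Hence, for any fixed set of $j$ rounds,
$$\mathbf P(\text{not silent in all of them})\le2j\epsilon^k,\qquad \mathbf P(\text{fires in none of them})\le e^{-j\epsilon^k/(2R)}.\tag{3}$$

**The induction.** Regard the $2\nu$ literals as separate arguments in $\{-1,0,1\}$, and let $f_0$ be the function computed by $\phi$. If $\mathbf z$ assigns values to the literals of $x_{i+1},\dots,x_\nu$, put
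$$f_i(\mathbf z)=f_{i-1}(1,-1,\mathbf z)\vee f_{i-1}(-1,1,\mathbf z)\quad\text{if }Q_i=\exists,$$
and use $\wedge$ instead if $Q_i=\forall$. Every $f_i$ is nondecreasing in each argument, and $f_\nu$ is the truth value of $\psi$.

We construct circuits $C_i$, whose external inputs are the literals of $x_{i+1},\dots,x_\nu$, with the following property.

> If $f_i(\mathbf z)\ne0$, then a run of $C_i$ on $\epsilon^{-60i}$ rounds with constant input $\mathbf z$ ends with output $f_i(\mathbf z)$, with probability at least $1-\epsilon^{16}$.

The circuit $C_0=\phi$ has this property. Suppose that $C_{i-1}$ is given, and set
$$h=60(i-1),\qquad H=\epsilon^{-h},\qquad k=h+41.$$
We treat the case $Q_i=\exists$. For $Q_i=\forall$, exchange $\wedge$ with $\vee$ and positive with negative pulses in the parts added below, and reverse the signs in the analysis.

The circuit $C_i$ consists of one copy of $C_{i-1}$ and the following parts, all with new pulses.

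- Two *literal latches* supply the inputs $x_i$ and $\bar x_i$ of $C_{i-1}$. Each is fed by a positive pulse of order $h+10$ and a negative pulse of order $h+1$.
- There are 33 *sampling latches*. The first input of each is the $\wedge$ of the output of $C_{i-1}$ and a positive pulse of order $k$. The second input is a negative pulse of order $k+13$.
- The output is the median of the sampling latches, computed by a fixed $\wedge,\vee$ formula.

This adds $O(iM)$ gates, so $C_\nu$ has polynomial size.

**The literal latches.** Run a literal latch on $H'=\epsilon^{-h-3}$ rounds. We claim that
$$\begin{aligned}\mathbf P(\text{it equals }1\text{ in all the last }H\text{ rounds})&\ge2\epsilon^{10},\\ \mathbf P(\text{it equals }-1\text{ in all the last }H\text{ rounds})&\ge1-5\epsilon^8.\end{aligned}\tag{4}$$

For the first bound, let $j=\epsilon^{-h-1}/8\ge H$. It suffices that the negative pulse is silent in the last $2j$ rounds and that the positive pulse fires in one of the first $j$ of them. By (3) and independence, this has probability at least
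$$\tfrac12\big(1-e^{-\epsilon^9/(16R)}\big)\ge\epsilon^9/(64R)\ge2\epsilon^{10}.$$
For the second bound, take $j=\epsilon^{-h-2}$ and exchange the roles of the pulses. The failure probability is at most $4\epsilon^8+e^{-1/(2\epsilon R)}\le5\epsilon^8$.

**The output of $C_{i-1}$.** Fix $\mathbf z$ with $f_i(\mathbf z)\neq0$. Let $Y(t)$ be the final output of $C_{i-1}$ when it is run, together with the two literal latches, on the $H'$ rounds ending at $t$. The two latches and $C_{i-1}$ use disjoint sets of coins.

Suppose that $f_i(\mathbf z)=1$, say $f_{i-1}(1,-1,\mathbf z)=1$. By monotonicity $f_{i-1}(1,0,\mathbf z)=1$. By refinement, $Y(t)=1$ whenever two independent events occur: the first literal latch equals $1$ in the last $H$ rounds, and the run of $C_{i-1}$ on those rounds with constant input $(1,0,\mathbf z)$ is correct.

Suppose that $f_i(\mathbf z)=-1$. Then $f_{i-1}(-1,0,\mathbf z)=f_{i-1}(0,-1,\mathbf z)=-1$. So $Y(t)=-1$ whenever both of the corresponding runs are correct and at least one literal latch equals $-1$ in all the last $H$ rounds.

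By (4) and the induction hypothesis,
$$\mathbf P(Y(t)=1)\ge\epsilon^{10}\ \text{ if }f_i(\mathbf z)=1,\qquad \mathbf P(Y(t)\ne-1)\le27\epsilon^{16}\ \text{ if }f_i(\mathbf z)=-1.\tag{5}$$

The sequence $Y$ is stationary, and terms at distance at least $2H'$ are independent. Consider the frequency of the relevant event of (5) in a window of $j\ge\epsilon^{-k-11}$ rounds. Its variance is at most $4H'/j\le4\epsilon^{49}$. By Chebyshev's inequality it is within $\epsilon^{16}$ of its mean, except with probability $4\epsilon^{17}$. When this holds for the window used below, we call $Y$ *typical*.

**The sampling latches.** Run $C_i$ on $\epsilon^{-60i}\ge\epsilon^{-k-14}+H'$ rounds. By refinement, in the last $\epsilon^{-k-14}$ rounds the output of $C_{i-1}$ equals $Y(t)$ whenever $Y(t)\ne0$. Condition on all coins other than those in the pulses of the sampling latches, and suppose that $Y$ is typical. The sampling latches are now independent.

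*Case $f_i(\mathbf z)=1$.* Use the window of the last $\epsilon^{-k-11}$ rounds. At least $\epsilon^{-k-1}/2$ of them have $Y(t)=1$. A sampling latch ends at $1$ if its positive pulse fires in one of these rounds and its negative pulse is silent in the whole window. By (3), this fails with probability at most $e^{-1/(4\epsilon R)}+2\epsilon^2\le\epsilon$.

*Case $f_i(\mathbf z)=-1$.* Use the window of the last $\epsilon^{-k-14}$ rounds. At most $28\epsilon^{2-k}$ of them have $Y(t)\ne-1$. A sampling latch ends at $-1$ if its positive pulse is silent in all these rounds and its negative pulse fires somewhere in the window. This fails with probability at most $56\epsilon^2+e^{-1/(2\epsilon R)}\le\epsilon$.

The output is wrong only if at least 17 sampling latches fail. The total error probability is therefore at most $4\epsilon^{17}+2^{33}\epsilon^{17}\le\epsilon^{16}$. ∎

## 5 Gates from two noise levels

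We now implement the gates with players. Put $\gamma=1/800$ and choose positive integer constants in the following order.

1. Choose $v$ with $2e^{-2\beta v}\le\gamma$, and then $w>v$ with $e^{-\beta(w-v)}\le\gamma$.
2. Put $K=16\big(1+2(dw+v+1)\big)$.
3. Choose $A\ge4dw$ with $e^{-\beta A/4}\le1/512$ and $\kappa:=\beta Ad\ge1000$.
4. Choose $J>6dw+K$ so large that $r:=\sigma(-\beta(J-v))$ and $\eta:=e^{-\beta'(J-6dw-K)}$ satisfy
$$r\le1/3,\qquad 2rJ\le1,\qquad \eta\le\gamma r/d^2.\tag{6}$$

The last choice is possible because $\eta/r=O(e^{-(\beta'-\beta)J})$. This is the only place where we use $\beta<\beta'$.

**Cells.** A *cell* consists of a hot *reader* $y$, a hot *relay* $h$ and a cold *output* $o$. The edge $yh$ has weight $v$ and the edge $ho$ has weight $J$. The reader is also joined to an odd number of *inputs* by edges of weight $w$. The output may have further edges, of total weight at most $6dw+K$. The cell has no other edges.

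**Observation 8.** *At an update, whatever the other players are playing:*

1. *the reader chooses the majority strategy of her inputs with probability at least $1-\gamma$;*
2. *the relay chooses $-x_o$ with probability $r$ if $x_y\ne x_o$, and with probability $r_0:=\sigma(-\beta(J+v))\le\gamma r$ if $x_y=x_o$;*
3. *the output chooses $-x_h$ with probability at most $\eta$.*

All three statements follow from (2). Thus the relay and the output usually agree, and their changes are started mostly by the relay, who listens to the reader. The other neighbors of the output have almost no effect, although their edges are much heavier than $v$.

**Bundles.** A *bundle* of width $m$ consists of $m$ cells, indexed by the vertices of $\Gamma_m$. A *core* of width $m$ consists of $m$ hot players joined by the edges of $\Gamma_m$, each with weight $A$. We regard these players as the outputs of the core. All widths are large powers of two. A bundle or core *shows* $s\in\{-1,1\}$ if at most $m/8$ of its outputs play $-s$.

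There are three kinds of bundles.

- A *copy* has one source, a bundle or core of the same width. The inputs of reader $j$ are the $d$ outputs of the source indexed by the neighbors of $j$ in $\Gamma_m$.
- A *doubling copy* is defined in the same way, but has twice the width of its source, with two readers for each $j$.
- A *majority bundle* has three distinct sources of its own width, one of which may be itself. Reader $j$ has $3d$ inputs, chosen as above from each source.

Every bundle will be a source of at most three bundles. So an output is adjacent to at most $6d$ readers.

A copy of either kind is *pushed to* $s$ when its source shows $s$. A majority bundle is pushed to $s$ when at least two of its sources show $s$.

**Theorem 9 (Gates).** *There are constants $t_0,c_0>0$ such that the following holds for every bundle of large width $m$, every initial profile and every $T\ge1$, even if some players outside the bundle are frozen. With probability at least $1-Te^{-c_0m}$, the bundle is* reliable *in $[0,T]$: for all $s$ and all $t\in[t_0,T]$, if it is pushed to $s$ throughout $[t-t_0,t)$, then it shows $s$ at time $t$.*

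*Proof.* Fix $s$. If a source shows $s$, apply (E1) with $\alpha=1/8$ to the set of its outputs playing $-s$. All but a fraction $8\lambda^2$ of the readers then have more than $3d/4$ inputs playing $s$ in that source. Hence, when the bundle is pushed to $s$, the fraction of readers whose inputs have majority $-s$ is at most $16\lambda^2\le\gamma$.

For a cell, let $b=\mathbf 1[x_y=-s]$ and
$$g=\begin{cases}0&\text{if }x_h=x_o=s,\\ 3/4&\text{if }x_h\ne x_o,\\ 1&\text{if }x_h=x_o=-s.\end{cases}$$
By Observation 8, in these three cases $\mathcal Lg$ is at most, respectively,
$$rb+r_0+\eta,\qquad \tfrac14-\tfrac34(1-r)\le-\tfrac14,\qquad -\tfrac r4(1-b).$$
So in every case $\mathcal Lg\le-\frac r4g+rb+2\gamma r$. We also have
$$\mathcal Lb\le-b+\gamma+\mathbf 1[\text{the inputs have majority }-s].$$
Let $V\in[0,2]$ be the average of $g+2rb$ over the cells of the bundle. Whenever the bundle is pushed to $s$, these inequalities give
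$$\mathcal LV\le-\tfrac r4V+6\gamma r=-\tfrac r4(V-24\gamma).\tag{7}$$

Choose $t_0$ with $2e^{-rt_0/4}\le1/32$, and let $Z$ be the martingale associated with $V$. Apply (1) to the intervals $[j,j+t_0+1]$ for integers $0\le j\le T$, and to both values of $s$. Except with probability $Te^{-c_0m}$, the oscillation of $Z$ is at most $1/32$ on every subinterval of $[0,T]$ of length $t_0$.

If the bundle is pushed to $s$ throughout $[t-t_0,t)$, integrating (7) gives
$$V_t\le2e^{-rt_0/4}+24\gamma+\int_{t-t_0}^te^{-r(t-u)/4}\,dZ_u.$$
After integration by parts, the integral is a convex combination of increments $Z_t-Z_u$ with $u\in[t-t_0,t]$. So each of the three terms is at most $1/32$, and $V_t\le3/32$. A cell whose output plays $-s$ has $g\ge3/4$, so there are at most $m/8$ such cells. ∎

## 6 Fair coins

Theorem 7 multiplies the probabilities of polynomially many coins, so a constant bias would be too large. But a coin is influenced by the players who read it. We weaken this influence by placing a long chain of copies between the coin's core and the circuit.

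Let $L\le N\le2^L$ be powers of two. A *coin game* of order $L$ and width $N$ consists of:

- a core of width $L$;
- a chain of copies $B_1,\dots,B_{L^3}$ of width $L$, where the source of $B_1$ is the core;
- a further chain of $\log_2(N/L)$ doubling copies.

The last bundle is the *face*. Only the outputs of the face have neighbors outside the coin game, and these neighbors are readers.

Put $T=e^{L^3}$. Let $X^+$ be the dynamics of the coin game in $[0,T]$ when all its players start at $1$ and all outside players are frozen at $1$. Define $X^-$ in the same way with $-1$, and couple the two as in Section 3.1.

**Theorem 10 (Coins).** *There is a constant $c>0$ such that, for all large $L$, there is a random variable $\xi\in\{-1,0,1\}$ with the following properties.*

1. *It depends only on the clocks and marks of the coin game in $[0,T]$.*
2. *$\mathbf P(\xi=1)=\mathbf P(\xi=-1)\ge(1-e^{-cL})/2$.*
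3. *If $\xi\ne0$, the face shows $\xi$ throughout $[T-e^{cL},T]$, for every initial profile and every behavior of the outside players.*

*Proof.* Set $\xi=s$ if the face shows $s$ throughout $[T-e^{cL},T]$ in both $X^+$ and $X^-$. Set $\xi=0$ if there is no such $s$. Property 1 is clear. Property 3 holds because every trajectory lies between $X^-$ and $X^+$. By symmetry, $\mathbf P(\xi=1)=\mathbf P(\xi=-1)$.

It remains to bound $\mathbf P(\xi=0)$. By Lemmas 11 and 12 below, except with probability $e^{-\Omega(L)}$, the core shows one fixed value $s$ throughout $[T-2e^L,T]$ in both processes.

Take $c\le\min\{1,c_0/3\}$. By Theorem 9, all bundles of the coin game are reliable in $[T-2e^{cL},T]$ in both processes, except with probability $4(L^3+L)e^{(c-c_0)L}$. In that case $s$ reaches the face after a delay of at most $(L^3+L)t_0\le e^{cL}$, and stays there until time $T$. For a small enough constant $c$, the total failure probability is at most $e^{-cL}$. ∎

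### 6.1 Technical lemmas

The first lemma says that the core is rarely undecided.

**Lemma 11.** *For large $L$, with probability at least $1-2e^{-L}$, there is an $s$ such that the core shows $s$ in $X^+$ throughout $[T-2e^L,T]$.*

*Proof.* Let $\operatorname{cut}(\mathbf x)$ be the number of core edges whose endpoints disagree. Let $k_i$ be the change in $\operatorname{cut}$ if core player $i$ switches. It is odd, and $|k_i|\le d$. The edges from $i$ to readers have total weight $dw\le A/4$. By (2), the probability that $i$ switches at an update is:

- at most $e^{-3\beta Ak_i/4}$ if $k_i>0$;
- at least $1/2$ if $k_i<0$;
- at least $e^{-2\kappa}$ in every case.

Given $s$, let $S$ be the set of core players playing $-s$. By (E1) with $\alpha=2\lambda$,
$$|S|\le(\tfrac12-2\lambda)L\quad\Longrightarrow\quad\text{at least half of the players in $S$ have }k_i<0.\tag{8}$$
Call the core *settled* if $|S|\le L/64$ for some $s$.

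*Reaching a settled state.* Start from any profile, and let $s$ be a most common strategy in the core. With probability at least $1/2$, the core's clocks ring at least $L$ times in two time units. Given these times and the past, each ring selects a uniform core player with a fresh mark.

While $|S|>(\frac12-2\lambda)L$, a ring decreases $|S|$ with probability at least $e^{-2\kappa}/4$. At most $2\lambda L+1$ such decreases are needed. From then on, while $|S|>L/64$, a ring decreases $|S|$ with probability at least $1/256$, by (8). So the core becomes settled within two time units with probability at least
$$\tfrac12\,256^{-L}e^{-2\kappa(2\lambda L+1)}\ge e^{-\kappa L/100}.$$
Here we used $\kappa\ge1000$, $\lambda=1/1000$ and $L$ large. Hence, in any given interval of length $t_1=2\lceil Le^{\kappa L/100}\rceil$, the core is settled at some time with probability at least $1-e^{-L}$.

*Leaving a settled state.* Start with $|S|\le L/64$, and stop when $|S|$ first exceeds $L/8$. Let $f=e^{\beta A\operatorname{cut}/2}$. A player with $k_i>0$ contributes at most $e^{-\beta A/4}f\le f/512$ to $\mathcal Lf$. A player with $k_i<0$ contributes at most $-f/4$.

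If $L/64<|S|\le L/8$, then by (8) at least $L/128$ players have $k_i<0$, and so $\mathcal Lf\le0$. If $|S|\le L/64$, then $f\le e^{\kappa L/128}$ and $\mathcal Lf\le Le^{\kappa L/128}$. At the stopping time, (E2) gives $\operatorname{cut}\ge dL/10$, and so $f\ge e^{\kappa L/20}$. By optional stopping, the probability of stopping within time $t$ is at most
$$(1+tL)\,e^{\kappa L/128-\kappa L/20}\le(1+tL)\,e^{-\kappa L/25}.$$

Apply the first estimate to the interval of length $t_1$ ending at $T-2e^L$. Apply the second from the first settled time in that interval, with $t=t_1+2e^L$. Each failure probability is at most $e^{-L}$. ∎

The second lemma says that the core forgets both the initial profile and the outside players.

**Lemma 12.** *With probability $1-e^{-\Omega(L)}$, the processes $X^+$ and $X^-$ agree on the core throughout $[T/2,T]$.*

*Proof.* Divide time into periods of length $L+1$. Call a period *good* if every core clock rings exactly once in its first time unit, with a mark below $e^{-2\kappa}$, and does not ring in the remaining $L$ units. After that first unit, all core players play $1$ in both processes.

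Periods are good independently, each with probability $e^{-L(L+1)-2\kappa L}\ge e^{-2L^2}$. So some period in $[0,T/2]$ is good, except with probability $e^{-L}$.

Condition on which period is the first good one, and on the history up to the end of its first time unit. Measure time from that moment. The future clocks and marks are fresh, except that the core's clocks do not ring before time $L$. Let $\tau\ge L$ be the first time at which the two cores differ. It suffices to show that $\mathbf P(\tau\le T)=e^{-\Omega(L)}$.

Put
$$p_i(t)=\mathbf P\big(X_i^+(t)\ne X_i^-(t),\ \tau>t\big),$$
which is zero for core players. Let $I_{ij}$ be the largest change in the probability that $i$ chooses $1$ caused by changing only $x_j$. For every player $i$ of $B_1,\dots,B_{L^3}$, the coupling gives
$$p_i'(t)\le-p_i(t)+\sum_jI_{ij}\,p_j(t).\tag{9}$$

By Observation 8, the influences are bounded as follows.

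- A reader has influence at most $1$ from each of her $d$ inputs, and at most $\gamma$ from her relay.
- A relay has influence at most $1-r$ from her output, and at most $r$ from her reader.
- An output has influence at most $1$ from her relay, and at most $\eta$ from each of at most $6d$ readers.

Let $\Lambda=8d$. Give the readers, relays and outputs of $B_\ell$ the weights
$$z_i=\Lambda^\ell,\qquad z_i=3\Lambda^\ell,\qquad z_i=(3+r)\Lambda^\ell,$$
respectively. Give weight $0$ to the core players, and weight $\Lambda^{L^3+1}$ to the readers whose inputs lie in $B_{L^3}$. For the three kinds of players of $B_\ell$, the quantity $\Lambda^{-\ell}\sum_jI_{ij}z_j$ is at most, respectively,
$$\frac{4d}{\Lambda}+3\gamma\le\frac34,\qquad (1-r)(3+r)+r\le3-r,\qquad 3+6d\eta\Lambda\le3+\frac r2.$$
The last bound uses (6). In all three cases $\sum_jI_{ij}z_j\le(1-r/8)z_i$.

It follows that $z_i(e^{-rt/8}+\Lambda^{-L^3})$ is a supersolution of (9). It is at least $1$ at time $0$ on $B_1,\dots,B_{L^3}$. It is at least $1$ at all times on the readers whose inputs lie in $B_{L^3}$. Since the coefficients $I_{ij}$ are nonnegative, comparison gives
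$$p_i(t)\le z_i\big(e^{-rt/8}+\Lambda^{-L^3}\big).$$

Before $\tau$, a core player can be updated differently in the two processes only if an adjacent reader of $B_1$ differs. There are $dL$ such adjacent pairs. Therefore
$$\mathbf P(\tau\le T)\le dL\Lambda\int_L^T\big(e^{-rt/8}+\Lambda^{-L^3}\big)\,dt\le dL\Lambda\Big(\frac8re^{-rL/8}+(e/\Lambda)^{L^3}\Big)=e^{-\Omega(L)}.\qquad∎$$

## 7 Stationary expected social welfare

We now put the pieces together. The game has no preferred strategy, so it cannot contain the constants $1$ and $-1$. We replace them by two very slow coins, which disagree about half of the time.

*Proof of Theorem 3.* Let $L$ be the least power of two exceeding both $|\psi|$ and a sufficiently large constant. Put
$$M=L^4,\qquad N=L^6,\qquad H=2^{60\nu M}\le2^{60L^5}.$$
All $o(1)$ terms refer to $L\to\infty$.

**The game.** Take the circuit of Theorem 7 and make the following replacements.

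- Each coin becomes a coin game of order $L$ and width $N$.
- The constants $1$ and $-1$ become the faces $G$ and $G'$ of two coin games of order $N$ and width $N$.
- Each gate becomes a majority bundle of width $N$ whose sources are the three arguments of its median. Thus a latch is one of its own sources.

Add a majority bundle $F$ whose sources are the output of the circuit, $G$ and $G'$. Insert copies so that the sources of each majority bundle are distinct and each bundle is a source of at most two bundles. We regard these copies as identity gates.

Let $P$ be the least integer such that $PN$ is at least the total edge weight built so far. Attach a chain of $P$ copies to $F$, and another to $G$. For all $\ell\le P$ and $j\le N$, join the $j$-th outputs of the $\ell$-th bundles of the two chains by a *test edge* of weight $K$.

The construction takes polynomial time and respects the restrictions of Section 5. Its weighted degree is bounded in terms of $d,v,w,K,A,J$.

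**The coins.** Let $D=e^{cL}/2$. Start the dynamics from $\pi$, independently of the clocks, before all the times considered below. The profile at time $0$ then has distribution $\pi$.

For a coin game of order $L$, define its value in round $t$ as the variable $\xi$ of Theorem 10 for the time interval $[tD-e^{L^3},tD]$. If this value is $s\ne0$, the face shows $s$ throughout $[(t-2)D,tD]$.

Different coin games use different clocks. So these sequences are $(R,\delta)$-fair, with
$$R=\lceil e^{L^3}/D\rceil\le2^{M/4},\qquad \delta=e^{-cL}\le1/(120\nu M).$$
Their negatives are $(R,\delta)$-fair as well. Run the circuit on the rounds $-H+1,\dots,0$. By Theorem 7, with probability $1-o(1)$ it is correct both on these coin values and on their negatives.

Let $\xi_G$ and $\xi_{G'}$ be the variables of Theorem 10 for the two large coin games and the interval $[-e^{N^3},0]$. They are independent, and each takes each sign with probability $1/2-o(1)$. Put $\mathcal I=[-(H+1)D,0]$. This interval has length $e^{O(L^5)}\le e^{cN}$. So $G$ and $G'$ show $\xi_G$ and $\xi_{G'}$ throughout $\mathcal I$, provided that these values are nonzero.

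Finally, by Theorem 9, all bundles outside the coin games are reliable in $\mathcal I$, except with probability $e^{O(L^5)-c_0L^6}=o(1)$.

In the next step we assume that all these likely events occur.

**The simulation.** Suppose first that $(\xi_G,\xi_{G'})=(1,-1)$. Define the depth of a wire in the acyclic circuit as usual, with sources at depth $0$. Depths are polynomial in $L$, so $kt_0\le D/2$ for every depth $k$. We prove the following claim by induction on $k$.

> If a wire of depth $k$ has value $s\ne0$ in round $t$, its bundle shows $s$ throughout $[(t-2)D+kt_0,\ tD]$.

The claim holds for the sources. For a gate other than a latch, the induction hypothesis says that its bundle is pushed to $s$ throughout $[(t-2)D+(k-1)t_0,tD]$. Reliability then gives the claim.

For a latch, let $t'\le t$ be the earliest round such that its value is $s$ in all of the rounds $t',\dots,t$. Both of its inputs equal $s$ in round $t'$, and at least one equals $s$ in each later round up to $t$. As before, its bundle shows $s$ throughout $[(t'-2)D+kt_0,t'D]$. At every time in $[t'D,tD]$, at least one of its two other sources shows $s$.

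Suppose that there were a first time $u\in(t'D,tD]$ at which the bundle does not show $s$. Being its own source, it would have been pushed to $s$ throughout $[u-t_0,u)$. This contradicts reliability, and the claim follows.

If $(\xi_G,\xi_{G'})=(-1,1)$, the same argument applies with all signs reversed. If $\xi_G=\xi_{G'}$, then $F$ is pushed to their common value whatever the circuit does. In all cases, throughout $[-D,0]$,
$$F\text{ shows }\xi_G\text{ if $\psi$ is true},\qquad F\text{ shows }\xi_{G'}\text{ if $\psi$ is false}.$$
Since $Pt_0\le D$, at time $0$ every bundle of the first chain shows the same value as $F$, and every bundle of the second chain shows $\xi_G$.

**The welfare.** Call an edge *broken* if its endpoints disagree. Between two bundles showing the same value, at most $1/4$ of the test edges are broken. Between two bundles showing opposite values, at least $3/4$ are broken. Also, $\xi_G=-\xi_{G'}\neq0$ with probability $1/2-o(1)$. So under $\pi$ the expected fraction of broken test edges is
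$$\text{at most }\tfrac14+o(1)\text{ if $\psi$ is true},\qquad\text{at least }\tfrac38-o(1)\text{ if $\psi$ is false}.$$

We next bound the contribution of the other edges. In any cell, the edge of weight $J$ breaks at rate at most $r+\eta\le2r$ and is repaired at rate at least $1$. So it is broken with stationary probability at most $2r$, and by (6) its expected broken weight is at most $1$. Each of the $2PN$ cells in the two chains therefore contributes at most $dw+v+1$. The expected broken weight of all edges other than the test edges is at most
$$PN+2PN(dw+v+1)=PNK/16.$$

The difference $\mathrm{OPT}-W$ is twice the broken weight. Hence
$$\mathrm{OPT}-\mathbf E_\pi[W]\ \begin{cases}\le\big(\tfrac{10}{16}+o(1)\big)PNK&\text{if $\psi$ is true},\\[1mm] \ge\big(\tfrac{12}{16}-o(1)\big)PNK&\text{if $\psi$ is false}.\end{cases}\tag{10}$$
Put $\theta=\mathrm{OPT}-\frac{11}{16}PNK$. Since $\mathrm{OPT}\le2PN\big(1+K+2(dw+v+J)\big)$, the theorem holds with
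$$\varepsilon_0=\frac{K}{40\big(1+K+2(dw+v+J)\big)}.\qquad∎$$

*Proof of Corollary 5.* Apply the construction with $\beta'=\rho\beta$, and multiply the utilities of the cold players by $\rho$. The logit dynamics with common inverse noise $\beta$ is then the same Markov chain as before.

A broken edge now costs at most $2\rho$ times its weight in welfare. A broken test edge costs exactly this much, because both of its endpoints are cold. So (10) holds with both bounds multiplied by $\rho$, while $\mathrm{OPT}$ grows by a factor at most $\rho$. ∎

*Proof of Corollary 6.* With an NP oracle, a randomized polynomial-time algorithm can sample approximately from any distribution given by polynomial-time computable weights [14]. Since $0\le W\le\mathrm{OPT}$, averaging over constantly many samples estimates $\mathbf E_\pi[W]$ within $\varepsilon_0\mathrm{OPT}$, with probability at least $2/3$. By Theorem 3, this decides $\psi$. ∎

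## 8 Conclusions and open problems

For pure coordination games, the stationary expected social welfare can be approximated efficiently when all players have the same noise. With any two distinct positive levels, and a large enough constant bound on the weighted degree, it is PSPACE-hard to approximate. The change affects neither the Nash equilibria nor the best responses. So the tractability of the solution concept of [2] can depend on the players having exactly the same degree of rationality.

Our weights grow as $\beta'$ approaches $\beta$, and our inapproximability factor is very close to $1$. We do not know whether hardness persists on unweighted or planar graphs, or where it begins as a function of the weighted degree.

The coins rely on the symmetry between the two strategies. The proof therefore does not cover networks in which every edge carries the same coordination game with a strictly risk-dominant strategy. It also uses many players of each noise level, and the case in which only one player has a different noise remains open.
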